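\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\op}{\mathrm{op}}

\title{Minimax Lower Bounds and Optimal Covariance Estimation for L-Comoments}
\author{Claude}
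\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
L-comoments extend L-moments to multivariate data, and inference based on them needs an estimate of their sampling covariance matrix. An unbiased estimator and a projection estimator are known to be consistent when the number $M$ of orders is fixed. We determine how far any estimator can go when $M$ grows with the sample size $n$. We consider the L-comoments of $X$ with respect to $Y$, with the conditional fourth moment of $X$ bounded and its conditional variance bounded away from zero. The loss is the largest relative error in the variance of a linear combination. The minimax error is of order $\min(1,M^2/\sqrt n)$, so uniform consistency is possible if and only if $n/M^4\to\infty$. If the conditional mean and variance have Legendre--Sobolev smoothness $s\le1$, the exponent $2$ becomes $\max(2-s,3/2)$. Both known estimators attain these rates whenever the rates are below one. For $s>1$, a positive-definite smoothed estimator is consistent for all $M\le n$, and we again find the minimax rate. For the two directions taken jointly, no estimator is uniformly consistent in relative error, even at order two.
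\end{abstract}

\section{Introduction}\label{sec:intro}
L-moments describe a distribution by expected linear combinations of order statistics \citep{Hosking1990}. \citet{ElamirSeheult2004} found the exact covariances of sample L-moments and estimated them without bias. \citet{SerflingXiao2007} replaced order statistics by concomitants and obtained the L-comoments, which describe how one variable depends on the rank of another. The asymptotic theory of linear functions of concomitants goes back to \citet{Yang1981}.

\citet{SeenoiPark2026} recently derived the exact covariance matrix of the sample L-comoments of orders two and three. They proved that two estimators of it are consistent, one exactly unbiased and the other based on empirical first projections, and they noted that the arguments apply at any fixed order. They also recommended weighting L-comoments by the inverse of the full covariance matrix. Their theorems give no rate, and they leave open whether another estimator could do better or accommodate more orders. We answer these questions for the relative error, which is the error that governs inverse weighting.

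Growing numbers of L-moments have been studied in the univariate case. \citet{Alvarez2025} showed that optimally weighted L-moment estimators of parametric models become efficient as the number of orders increases. The conditioning of related covariance matrices is examined in \citet{QMM2026}. \citet{Bourarach2026} used sample L-moments of high order to obtain minimax rates for the mean and covariance kernel of random quantile functions. Their target is the variation between individuals, whereas ours is the sampling covariance of the statistics themselves. We know of no earlier minimax bound for this target.

We assume that $\E(X^4\mid Y)$ is bounded and that $\Var(X\mid Y)$ is bounded away from zero. An index $s\ge0$ measures the smoothness of the conditional mean and variance, and $s=0$ imposes none. For the first $M$ orders in one direction, there are three main results.
\begin{description}[leftmargin=0pt,font=\normalfont\itshape,itemsep=2pt]
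\item[First,] for all $2\le M\le n$, the minimax relative error is of order
\begin{equation}\label{eq:intro}
\min\Bigl\{\frac{M^{\max(2-s,\,3/2)}}{\sqrt n},\ n^{-\max(s-1,\,0)/(2s+1)}\Bigr\}
\end{equation}
(Theorem~\ref{thm:minimax}). Without smoothness, every estimator needs $n\gg M^4$ observations. For comparison, $n\gg M$ suffices for the covariance matrix of $M$ observed Gaussian variables.
\item[Second,] both estimators of \citet{SeenoiPark2026} attain the first term of \eqref{eq:intro} whenever it is at most one (Theorem~\ref{thm:upper}). In this range they are rate optimal simultaneously for all $s\le1$.
\item[Third,] they can be improved when $s>1$. A smoothed estimator, which uses the constants of the class, attains the second term of \eqref{eq:intro} for every $M\le n$ (Theorem~\ref{thm:smooth}). In contrast, every unbiased estimator has worst-case mean squared relative error at least of order $M^3/n$ for large $M\le\sqrt n$ (Proposition~\ref{prop:unbiased}).
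\end{description}

We also give two examples. In one, the exact variance exceeds the asymptotic variance by a factor of order at least $M^4/n$ (Remark~\ref{rem:example}). The other shows that the joint covariance matrix of both directions has no uniformly consistent estimator in relative error, even at order two (Proposition~\ref{prop:two}).

Section~\ref{sec:def} sets up the problem, and Section~\ref{sec:exact} describes the exact covariance at all orders. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss and summarize the results. The appendices contain standard facts and two longer proofs.

\section{L-comoments and the estimation problem}\label{sec:def}

\subsection{Definitions}
Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ with distribution $F$, continuous margins, and $\E(X^2)<\infty$. The variable $V=F_Y(Y)$ is uniform on $(0,1)$. Put
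\[
f(v)=\E(X\mid V=v),\qquad \sigma^2(v)=\Var(X\mid V=v),\qquad \rho(v)=v(1-v).
\]
Integrals without limits are over $[0,1]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. We write $|\cdot|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $(n)_c=n(n-1)\cdots(n-c+1)$.

Let $P_k$ be the shifted Legendre polynomial of degree $k$, so that the $p_k=\sqrt{2k+1}\,P_k$ are orthonormal. Let $\cQ_M$ be the space of polynomials of degree less than $M$, where $2\le M\le n$. For $\alpha\in\cQ_M$, define
\[
L_n(\alpha)=\sum_{q=1}^n w_q(\alpha)X_{[q:n]},\qquad
w_q(v^k)=\frac{(q-1)_k}{(n)_{k+1}},
\]
where $w_q$ is linear in $\alpha$ and $X_{[q:n]}$ is the concomitant of the $q$th smallest $Y$ value. Then $L_n(\alpha)$ is unbiased for $\langle f,\alpha\rangle$. The statistic $L_n(P_{m-1})$ is the sample L-comoment $\widehat\lambda_m^{[XY]}$, a U-statistic of order $m$; for $m=1$ it is the sample mean. Our target is
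\[
\Sigma=n\Cov(\bL_n),\qquad \bL_n=\bigl(L_n(p_0),\ldots,L_n(p_{M-1})\bigr)^\T .
\]
We identify symmetric $M\times M$ matrices with bilinear forms on $\cQ_M$. Thus $\Sigma(\alpha,\alpha)=n\Var\{L_n(\alpha)\}$.

\subsection{The two covariance estimators}
For $n\ge2M$, the unbiased estimator of \citet[Theorem~4.8]{SeenoiPark2026} is
\[
\widehat\Sigma^{\mathrm U}=n(\bL_n\bL_n^\T-\boldsymbol D).
\]
Each entry of $\boldsymbol D$ averages the product of the two relevant kernels over all pairs of disjoint index sets. Their projection estimator (their Theorem~4.4) is
\[
\widehat\Sigma^{\mathrm P}=\frac1n\sum_{i=1}^n\widehat\bphi_i\widehat\bphi_i^\T .
\]
By their Proposition~5.2, the component of order $m$ of $\widehat\bphi_i$ equals
\begin{equation}\label{eq:loo}
(n-m)\bigl\{L_n(p_{m-1})-L_{n-1}^{(-i)}(p_{m-1})\bigr\},
\end{equation}
where the superscript indicates that $Z_i$ is deleted.

\subsection{Loss and classes of distributions}
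For a symmetric matrix $A$, the relative error is
\[
\ell(A)=\sup_{0\ne\alpha\in\cQ_M}\Bigl|\frac{A(\alpha,\alpha)}{\Sigma(\alpha,\alpha)}-1\Bigr|
=\|\Sigma^{-1/2}(A-\Sigma)\Sigma^{-1/2}\|_{\op}.
\]
It does not depend on how the L-comoments are scaled. If $\ell(A)<1$, then $\{1+\ell(A)\}^{-1}\Sigma^{-1}\preceq A^{-1}\preceq\{1-\ell(A)\}^{-1}\Sigma^{-1}$.

Let $\ell^\circ(A)\le\ell(A)$ be the same supremum restricted to $\int\alpha=0$. This restriction discards the sample mean. We prove upper bounds for $\ell$ and lower bounds for $\ell^\circ$, so the results hold with or without the mean. For $\alpha_1,\alpha_2\in\cQ_M$ with integral zero,
\begin{equation}\label{eq:bilinear}
|(A-\Sigma)(\alpha_1,\alpha_2)|\le\ell^\circ(A)\{\Sigma(\alpha_1,\alpha_1)\Sigma(\alpha_2,\alpha_2)\}^{1/2}.
\end{equation}

\begin{definition}[Classes of distributions]\label{def:class}
For $s\ge0$, put $|g|_s^2=\sum_{k\ge1}k^{2s}\langle g,p_k\rangle^2$. Fix $K\ge12$. The class $\cF_s$ consists of the distributions with continuous margins such that
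\[
\E(X^4\mid V)\le K^2,\qquad \sigma^2(V)\ge1/K\quad\text{almost surely},
\]
and $|f|_s\le K$, $|\sigma^2|_s\le K$.
\end{definition}
The first condition gives $|f|\le\sqrt K$ and $\sigma^2\le K$, so the last two conditions are automatic for $s=0$. The classes decrease with $s$. Since $\langle f,p_k\rangle=\sqrt{2k+1}\,\lambda_{k+1}^{[XY]}$, smoothness of $f$ means decay of the population L-comoments. The margin $F_Y$ is unknown.

Throughout, $C$ and $c_0$ denote positive constants that depend only on $s$ and $K$ and may change from line to line. We write
\[
\gamma=\max(2-s,3/2),\qquad r_n=\frac{M^\gamma}{\sqrt n},\qquad
\eta_n=n^{-\max(s-1,0)/(2s+1)}.
\]

\section{Exact finite-sample covariance at all orders}\label{sec:exact}
We need two descriptions of $\Sigma$. The first extends the component expansion of \citet[Theorem~4.1]{SeenoiPark2026} to all orders, in a form that allows $M$ to grow. The second conditions on the $Y$ values.

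\subsection{The canonical kernels}
For $I\subset\{1,\ldots,n\}$, put
\[
\chi_I(v)=\prod_{j\in I}\chi_j(v),\qquad \chi_j(v)=\ind(V_j<v)-v,\qquad
B_I(\alpha)=\int f\alpha^{(|I|)}\chi_I .
\]
Note that $\E\{\chi_I(v)^2\}=\rho(v)^{|I|}$. For $|I|=c\ge1$, define
\begin{equation}\label{eq:h}
h_I(\alpha)=B_I(\alpha)+\sum_{i\in I}
\bigl\{X_i\alpha^{(c-1)}(V_i)\chi_{I\setminus\{i\}}(V_i)-B_{I\setminus\{i\}}(\alpha)\bigr\},
\end{equation}
and abbreviate $h_{\{1,\ldots,c\}}$ to $h_c$.

\begin{proposition}[Explicit Hoeffding decomposition]\label{prop:hoeffding}
For $\alpha\in\cQ_M$,
\begin{equation}\label{eq:hoeffding}
L_n(\alpha)=\langle f,\alpha\rangle+\sum_{1\le|I|\le M}\frac{h_I(\alpha)}{(n)_{|I|}},
\end{equation}
and terms with different index sets are uncorrelated. Consequently,
\begin{equation}\label{eq:Sigma}
\Sigma(\alpha_1,\alpha_2)=n\sum_{c=1}^M\frac{\E\{h_c(\alpha_1)h_c(\alpha_2)\}}{c!\,(n)_c}.
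\end{equation}
\end{proposition}
\begin{proof}
For $\alpha(v)=v^k$,
\[
L_n(\alpha)=\frac{k!}{(n)_{k+1}}\sum_iX_i\sum_{|S|=k,\ i\notin S}\ \prod_{j\in S}\{V_i+\chi_j(V_i)\}.
\]
Expand the product. A set $I$ of size $c$ that avoids $i$ lies in $\binom{n-1-c}{k-c}$ of the sets $S$, and $k!\binom{n-1-c}{k-c}/(n)_{k+1}=(k)_c/(n)_{c+1}$. Hence, by linearity,
\[
L_n(\alpha)=\sum_i\sum_{I\not\ni i}\frac{X_i\alpha^{(|I|)}(V_i)\chi_I(V_i)}{(n)_{|I|+1}}
\]
for all $\alpha\in\cQ_M$. Add and subtract $B_I(\alpha)$ in each numerator. Since $(n-c)/(n)_{c+1}=1/(n)_c$, this gives \eqref{eq:hoeffding}.

Integrating out $Z_i$ annihilates the $i$th brace in \eqref{eq:h}. It also annihilates the other braces and $B_I$, because $\E\{\chi_i(v)\}=0$. The kernels are therefore canonical \citep{Hoeffding1948}, which proves the remaining assertions.
\end{proof}

In vector form, \eqref{eq:hoeffding} reads
\begin{equation}\label{eq:vector}
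\bL_n=\E(\bL_n)+\overline\bphi+\bR_n ,
\end{equation}
where $\overline\bphi$ is the mean of the vectors $\bphi_i=(h_{\{i\}}(p_k))_{k<M}$. The asymptotic covariance is $\Omega=\Cov(\bphi_1)$, and $\Sigma=\Omega+n\Cov(\bR_n)$. For a function $g$, define
\begin{equation}\label{eq:T}
T_g\alpha(u)=g(u)\alpha(u)-\langle g,\alpha\rangle+\int g(v)\alpha'(v)\{\ind(u<v)-v\}\,dv .
\end{equation}
This function has integral zero, and $(T_g\alpha)'=g'\alpha$ when $g$ is a polynomial. Since $h_1(\alpha)=\{X_1-f(V_1)\}\alpha(V_1)+T_f\alpha(V_1)$, we recover the classical form of the asymptotic covariance \citep{Yang1981},
\begin{equation}\label{eq:Omega}
\Omega(\alpha_1,\alpha_2)=\int\sigma^2\alpha_1\alpha_2+\langle T_f\alpha_1,T_f\alpha_2\rangle .
\end{equation}
In particular, all eigenvalues of $\Omega$ and $\Sigma$ are at least $1/K$ on $\cF_s$.

\begin{lemma}[Size of the components]\label{lem:size}
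Let $F\in\cF_s$ and $t_c=\sum_{k<M}\E\{h_c(p_k)^2\}$. Then
\begin{equation}\label{eq:size}
t_c\le Cc^2M^{2c},\qquad t_2\le CM^{2\gamma},\qquad \E|\bphi_1|^4\le CM^{2\gamma}.
\end{equation}
If $N\ge M$ and $M^{2\gamma}\le3N$, then
\begin{equation}\label{eq:remainder}
N\,\E|\bR_N|^2\le N\sum_{c=2}^M\frac{c\,t_c}{c!\,(N)_c}\le\frac{CM^{2\gamma}}N .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:size}. For $s=0$, the lemma shows that the asymptotic covariance is accurate when $M^4/n$ is small. This condition cannot be relaxed.

\begin{remark}[A large finite-sample correction]\label{rem:example}
Let $\alpha$ be the shifted Chebyshev polynomial of degree $k=M-1$ (Appendix~\ref{app:facts}), and let $X=\alpha(V)+\zeta$ with independent standard normal noise $\zeta$. This distribution lies in $\cF_0$. Here $T_f\alpha$ equals $\alpha^2/2$ up to an additive constant, so $\Omega(\alpha,\alpha)\le2$. Since $\E\{\chi_1(v)\rho'(V_1)\}=\rho(v)$, \eqref{eq:h} gives
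\[
\E\{h_2(\alpha)\rho'(V_1)\rho'(V_2)\}=\int f\,(\rho^2\alpha')'=-k^2\int\rho(1-\alpha^2).
\]
The last integral is positive and tends to $1/12$. By the Cauchy--Schwarz inequality and \eqref{eq:Sigma}, $\Sigma(\alpha,\alpha)/\Omega(\alpha,\alpha)\ge c_0M^4/n$.
\end{remark}

\subsection{The concomitant representation}
Given the $Y$ values, the concomitants are independent \citep{Yang1977}. Therefore
\begin{equation}\label{eq:concomitant}
\Sigma(\alpha,\alpha)=n\sum_qw_q(\alpha)^2\,\E\{\sigma^2(V_{q:n})\}
+n\Var\Bigl\{\sum_qw_q(\alpha)f(V_{q:n})\Bigr\},
\end{equation}
where the $V_{q:n}$ are uniform order statistics. The next lemma controls both terms. Its first part follows the summation of beta Poincar\'e inequalities in \citet{BobkovLedoux2019}.

\begin{lemma}[Bounds for the two terms]\label{lem:conc}
For $w\in\mathbb R^n$ and $g\in L^2[0,1]$,
\begin{equation}\label{eq:poincare}
\Var\Bigl\{\sum_qw_qg(V_{q:n})\Bigr\}\le2|w|^2|g|_1^2 .
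\end{equation}
For $\alpha\in\cQ_M$,
\begin{equation}\label{eq:weights}
\|\alpha\|^2\le n|w(\alpha)|^2\le\exp\{3M^2/(n-1)\}\|\alpha\|^2 .
\end{equation}
Hence, if $M^2\le4n$,
\begin{equation}\label{eq:bounded}
\Sigma(\alpha,\alpha)\le C\bigl(\|\sigma^2\|_\infty+|f|_1^2\bigr)\|\alpha\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:poincare} is at most $|w|^2\sum_q\Var\{g(V_{q:n})\}$. The densities of the $V_{q:n}$ sum to $n$. For a polynomial $g$, \eqref{eq:beta} and \eqref{eq:assoc} therefore bound the sum by $\int\rho g'^2\le2|g|_1^2$. Approximation by Legendre partial sums gives the general case.

Next apply \eqref{eq:Sigma} and \eqref{eq:concomitant} to a standard normal $X$ independent of $Y$. They give
\[
n|w(\alpha)|^2=\sum_{j=0}^{M-1}\frac{\int\rho^j(\alpha^{(j)})^2}{j!\,(n-1)_j}.
\]
Now \eqref{eq:weights} follows from \eqref{eq:assoc} and the inequality $(N)_j\ge(N/3)^j$ for $j\le N$. Substitution in \eqref{eq:concomitant} gives \eqref{eq:bounded}.
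\end{proof}

\section{Covariance estimation}\label{sec:upper}

\subsection{The unbiased and projection estimators}
We compare both estimators with a sample covariance matrix of the unobserved vectors $\bphi_i$. For the unbiased estimator we use two disjoint half-samples, in the spirit of \citet{WangLindsay2014}. For the projection estimator we follow the analysis of the jackknife by \citet{EfronStein1981}.

\begin{theorem}[Error bound for growing order]\label{thm:upper}
Let $F\in\cF_s$ and $r_n\le1$. For $\widehat\Sigma=\widehat\Sigma^{\mathrm U}$ and for $\widehat\Sigma=\widehat\Sigma^{\mathrm P}$,
\begin{equation}\label{eq:upper}
\E\{\ell(\widehat\Sigma)\}\le\E\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}\|_F\le Cr_n .
\end{equation}
Suppose that the distribution of $(Y,X)$ also lies in $\cF_s$. Then the second inequality holds for the $2M\times2M$ matrices of both directions, provided that $\Sigma^{-1/2}$ is replaced by the inverse square root of the block-diagonal part of $\Sigma$.
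\end{theorem}
\begin{proof}
Since $n\ge M^3\ge2M$, both estimators are defined. We use the following consequence of the Cauchy--Schwarz inequality, applied to each column: for random vectors $\boldsymbol a$ and $\boldsymbol b$,
\begin{equation}\label{eq:CS}
\|\E(\boldsymbol a\boldsymbol b^\T)\|_F^2\le\|\E(\boldsymbol a\boldsymbol a^\T)\|_{\op}\,\E|\boldsymbol b|^2 .
\end{equation}

\emph{Step 1 (reduction).} Put $W=\Omega^{-1/2}$, so that $\|W\|_{\op}^2\le K$. We have $\Sigma\succeq\Omega$, and $\operatorname{tr}(\Sigma-\Omega)\le Cr_n^2$ by \eqref{eq:remainder}. It therefore suffices to bound $\E\|W(\widehat\Sigma-\Omega)W\|_F$. Define
\[
S^{\mathrm U}=\frac1{n-1}\sum_i(\bphi_i-\overline\bphi)(\bphi_i-\overline\bphi)^\T,\qquad
S^{\mathrm P}=\frac1n\sum_i\bphi_i\bphi_i^\T .
\]
These are U-statistics of orders two and one with mean $\Omega$. Hence, for either matrix $S$,
\begin{equation}\label{eq:oracle}
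\E\|S-\Omega\|_F^2\le8\,\E|\bphi_1|^4/n\le Cr_n^2 .
\end{equation}
We show below that, for the corresponding estimator and some random $\Delta\ge0$,
\begin{equation}\label{eq:compare}
\|W(\widehat\Sigma-S)W\|_F\le3\bigl(\|WSW\|_{\op}\Delta\bigr)^{1/2}+\Delta,
\qquad \E(\Delta)\le Cr_n^2 .
\end{equation}
Since \eqref{eq:oracle} gives $\E\|WSW\|_{\op}\le C$, the two displays imply \eqref{eq:upper}.

\emph{Step 2 (unbiased estimator).} Let $(I,I')$ be a uniformly random pair of disjoint index sets of size $N=\lfloor n/2\rfloor$. A star denotes moments given the data, and a subscript $I$ denotes a statistic computed from the subsample $I$. By symmetry, $\E_*(\bL_I)=\bL_n$ and $\E_*(\bL_I\bL_{I'}^\T)=\boldsymbol D$. Thus, by \eqref{eq:vector},
\[
\widehat\Sigma^{\mathrm U}=-n\Cov_*(\overline\bphi_I+\bR_I,\ \overline\bphi_{I'}+\bR_{I'}).
\]
The formulas for sampling without replacement give
\[
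-n\Cov_*(\overline\bphi_I,\overline\bphi_{I'})=S^{\mathrm U},\qquad
n\Cov_*(\overline\bphi_I)=(n/N-1)S^{\mathrm U}\preceq2S^{\mathrm U}.
\]
Applying \eqref{eq:CS} to the three remaining terms proves \eqref{eq:compare} with $\Delta=n\E_*|W\bR_I|^2$. The bound on $\E(\Delta)$ follows from \eqref{eq:remainder}.

\emph{Step 3 (projection estimator).} Let $\mathsf D$ be the diagonal matrix with entries $(n-m)/(n-1)\in[1-M/n,1]$. By \eqref{eq:loo} and \eqref{eq:vector},
\[
\widehat\bphi_i=\mathsf D\bigl\{\bphi_i-\overline\bphi+(n-1)(\bR_n-\bR_{n-1}^{(-i)})\bigr\}.
\]
Because $\bR_n$ is the average of the exchangeable vectors $\bR_{n-1}^{(-i)}$,
\[
\E|\bR_n-\bR_{n-1}^{(-i)}|^2=\E|\bR_{n-1}|^2-\E|\bR_n|^2
=\frac1n\sum_{c=2}^M\frac{c\,t_c}{c!\,(n-1)_c}.
\]
Lemma~\ref{lem:size} now yields
\[
\E|\widehat\bphi_i-\bphi_i|^2\le3(M/n)^2t_1+3t_1/n+Cr_n^2\le Cr_n^2 .
\]
Applying \eqref{eq:CS} to the empirical distribution proves \eqref{eq:compare} with $\Delta=n^{-1}\sum_i|W(\widehat\bphi_i-\bphi_i)|^2$.

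\emph{Step 4 (both directions).} Stack the two vectors, and let $W$ be the inverse square root of the block-diagonal part of $\Omega$. Then $\|W\|_{\op}^2\le K$ and $\|W\Omega W\|_{\op}\le2$, and Lemma~\ref{lem:size} applies to each half. Steps 1--3 go through unchanged.
\end{proof}

\subsection{A smoothed positive-definite estimator}
When $s>1$, we estimate $f$ and $\sigma^2$ from the L-comoments of low order and insert the estimates in \eqref{eq:concomitant}. Series of sample L-moments are used similarly for quantile functions by \citet{Bourarach2026}.

Put $J=\lfloor n^{1/(2s+1)}\rfloor$, and let $L_n^{\mathrm{sq}}$ denote $L_n$ with $X_i$ replaced by $X_i^2$. Define
\[
\widehat f=\sum_{k<J}L_n(p_k)p_k,\qquad
\widehat\nu=\sum_{k<2J}L_n^{\mathrm{sq}}(p_k)p_k .
\]
Let $\widetilde f=\widehat f/\max(1,|\widehat f|_1/K)$, and let $\widetilde\sigma^2$ be $\widehat\nu-\widehat f^{\,2}$ truncated to $[1/K,K]$. Define $\widetilde\Sigma$ by evaluating the right side of \eqref{eq:concomitant} at the functions $\widetilde f$ and $\widetilde\sigma^2$, held fixed.

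\begin{theorem}[Consistency at all orders]\label{thm:smooth}
Let $s>1$ and $2\le M\le n$. Then $\widetilde\Sigma$ is positive definite for every sample, and $\E\{\ell(\widetilde\Sigma)^2\}\le C\eta_n^2$ for all $F\in\cF_s$.
\end{theorem}
The proof is in Appendix~\ref{app:smooth}. The rate $\eta_n$ is the familiar rate for estimating the derivative of a regression function \citep{Stone1982}. For $M=n$ the map $\alpha\mapsto w(\alpha)$ is a bijection, so the theorem covers the covariance matrix of all $n$ concomitants.

\section{Lower bounds}\label{sec:lower}
The main result says that the better of the two bounds in Section~\ref{sec:upper} cannot be improved. An estimator is any measurable symmetric matrix computed from the sample.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $s\ge0$ and $2\le M\le n$. For every estimator $A$, there is $F\in\cF_s$ such that
\begin{equation}\label{eq:lower}
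{\Pr}_F\bigl\{\ell^\circ(A)\ge c_0\min(r_n,\eta_n)\bigr\}\ge1/8 .
\end{equation}
Moreover,
\[
c_0\min(r_n,\eta_n)\le\inf_A\sup_{F\in\cF_s}\E_F\{\ell(A)\}\le C\min(r_n,\eta_n),
\]
and the same bounds hold with $\ell^\circ$ in place of $\ell$.
\end{theorem}
Table~\ref{tab:rates} lists the cases. The proof uses two constructions and is completed in Section~\ref{subsec:proof}.

\begin{table}[htbp]
\centering
\caption{Minimax relative error over $\cF_s$, up to constant factors.}\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
Smoothness & Minimax error & Range of uniform consistency\\
\midrule
$0\le s\le1/2$ & $\min(M^{2-s}/\sqrt n,\,1)$ & $M=o(n^{1/(4-2s)})$\\
$1/2\le s\le1$ & $\min(M^{3/2}/\sqrt n,\,1)$ & $M=o(n^{1/3})$\\
$s>1$ & $\min(M^{3/2}/\sqrt n,\,n^{-(s-1)/(2s+1)})$ & all $M\le n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Covariances with the second L-comoment}
Both constructions use the model
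\begin{equation}\label{eq:model}
X=f(V)+\zeta,\qquad \zeta\sim N(0,1)\ \text{independent of }Y,
\end{equation}
with a polynomial $f$. It lies in $\cF_s$ if $\|f\|_\infty\le2$ and $|f|_s\le K$. We need only one row of $\Sigma$, that of $\beta(v)=P_1(v)=2v-1$. For a polynomial $g$, put
\[
G_g(v)=\int_v^1T_g\beta(u)\,du .
\]
By \eqref{eq:T}, $\|T_g\beta\|\le3\|g\|$. Since $G_g(v)=\Cov\{T_g\beta(V),\ind(V>v)\}$, it follows that
\begin{equation}\label{eq:G}
|G_g|\le3\sqrt\rho\,\|g\| .
\end{equation}
For the identity function $\iota(v)=v$, we have $T_\iota\beta=v^2-v+1/6$ and $G_\iota=\rho\beta/6$.

\begin{lemma}[The row of order two]\label{lem:row}
For polynomials $g$, $d$ and $\alpha$,
\begin{equation}\label{eq:parts}
\langle T_g\beta,T_d\alpha\rangle=\int G_g\,d'\alpha .
\end{equation}
Suppose that model \eqref{eq:model} lies in $\cF_s$ and that $\alpha\in\cQ_J$ with $2\le J\le M$. Then
\begin{equation}\label{eq:row}
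\Sigma(\beta,\alpha)=\langle\beta,\alpha\rangle+\int G_ff'\alpha+D_f(\alpha),
\qquad |D_f(\alpha)|\le\frac{CJ^\gamma\|\alpha\|}n,
\end{equation}
where $D_f(\alpha)=\E\{h_2(\beta)h_2(\alpha)\}/\{2(n-1)\}$.
\end{lemma}
\begin{proof}
Integration by parts gives \eqref{eq:parts}, because $G_g$ vanishes at both endpoints. Since $h_c(\beta)=0$ for $c\ge3$, the identity in \eqref{eq:row} follows from \eqref{eq:Sigma} and \eqref{eq:Omega}. Lemma~\ref{lem:size}, with $M$ replaced by $2$ and by $J$, gives $\E\{h_2(\beta)^2\}\le C$ and $\E\{h_2(\alpha)^2\}\le CJ^{2\gamma}\|\alpha\|^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}
Below, $J_0$ is a sufficiently large constant depending only on $s$ and $K$, and
\[
\varepsilon=\frac1{2\sqrt n}.
\]

\subsection{The cost of the unknown margin}
The first construction keeps the conditional distribution of $X$ given $Y$ fixed and changes only $F_Y$. The regression function oscillates in phase with a weight polynomial of degree $k$, which keeps the asymptotic variance bounded, as in Remark~\ref{rem:example}. A change of order $n^{-1/2}$ in $F_Y$ shifts the phase by about $k/\sqrt n$. The derivative $f'$ in \eqref{eq:row} then contributes a second factor $k$.

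\begin{proposition}[Two margins]\label{prop:phase}
Let $0\le s\le1/2$, $J_0\le J\le M$, and $J^{4-2s}\le n$. There are two distributions in $\cF_s$, with the same conditional distribution of $X$ given $Y$, such that every estimator satisfies
$\Pr\{\ell^\circ(A)\ge c_0J^{2-s}/\sqrt n\}\ge1/8$ under one of them.
\end{proposition}
\begin{proof}
\emph{Step 1 (construction).} Let $k$ be the largest odd integer below $J$, and let $\alpha$ be the shifted Chebyshev polynomial of degree $k$. Then $\int\alpha=0$. We use the properties \eqref{eq:cheb} throughout. Put
\[
\delta=k^{-s},\qquad a=\varepsilon\delta k^2\le\tfrac12,\qquad
\psi=\iota+\varepsilon\rho\beta,\qquad f_0=\iota+\delta\alpha .
\]
Since $\psi'=1-\varepsilon P_2\in[1/2,3/2]$, the map $\psi$ is an increasing bijection of $[0,1]$. Let $Y=V$ under $F_0$ and $Y=\psi(V)$ under $F_1$, and let $X=f_0(Y)+\zeta$ under both. These are the models \eqref{eq:model} with $f=f_0$ and $f=f_1=f_0\circ\psi$. The Kullback--Leibler divergence between the two samples is
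\begin{equation}\label{eq:KL}
-n\int\log\psi'\le n\varepsilon^2\|P_2\|^2=1/20 .
\end{equation}

If $u$ lies between $v$ and $\psi(v)$, then $|u-v|\le\rho(v)/2$, and hence $\rho(u)\ge\rho(v)/2$. It follows that $\sqrt\rho\,|(\alpha\circ\psi)'|\le3k$. H\"older's inequality and \eqref{eq:assoc} give
\[
|g|_s\le\|g\|^{1-s}|g|_1^s,\qquad |g|_1\le\|\sqrt\rho\,g'\|
\]
for polynomials $g$. Therefore $|f_1|_s\le|\psi|_1+\delta(3k)^s\le3$, and likewise $|f_0|_s\le3$. Both functions are bounded by $2$, so $F_0,F_1\in\cF_s$.

Put $d=f_1-f_0$. The same comparison of $\rho(u)$ with $\rho(v)$, Taylor's formula, and $\delta k\ge1$ give
\begin{equation}\label{eq:d}
|d|\le C\frac ak\sqrt\rho,\qquad
|d-\varepsilon\rho\beta(1+\delta\alpha')|\le2\varepsilon a\rho .
\end{equation}

\emph{Step 2 (the variances are bounded).} Subscripts on $\Omega$ and $\Sigma$ indicate the distribution. The function $T_{f_0}\alpha$ has derivative $\alpha+\delta\alpha\alpha'$. It is thus the centered version of $\int_0^v\alpha+\delta\alpha(v)^2/2$, and $\|T_{f_0}\alpha\|\le3/2$. By \eqref{eq:T} and \eqref{eq:d},
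\[
\|T_d\alpha\|_\infty\le\|d\|_\infty\Bigl(2+\int|\alpha'|\Bigr)\le Ca .
\]
Hence $\|T_{f_1}\alpha\|\le C$, and $\Omega_j(\alpha,\alpha)\le C$ for $j=0,1$. Also $\Omega_j(\beta,\beta)\le C$. By \eqref{eq:remainder}, with $M$ replaced by $J$,
\begin{equation}\label{eq:varbounded}
\Sigma_j(\alpha,\alpha)\le C,\qquad \Sigma_j(\beta,\beta)\le C .
\end{equation}

\emph{Step 3 (the covariances are separated).} By \eqref{eq:Omega}, \eqref{eq:parts}, and an integration by parts,
\begin{align*}
\Omega_1(\beta,\alpha)-\Omega_0(\beta,\alpha)
&=\langle T_d\beta,T_{f_1}\alpha\rangle+\int G_{f_0}\alpha\,d'\\
&=\langle T_d\beta,T_{f_1}\alpha\rangle+\int(T_{f_0}\beta)\alpha d\\
&\qquad-\delta\int G_\alpha\alpha'd-\frac16\int\rho\beta\alpha'd .
\end{align*}
The first two terms are $O(\|d\|)=O(a/k)$.

For the third term, integration by parts shows that the integrals of $\alpha$ and $\iota\alpha$ over any subinterval are $O(1/k)$. Hence $T_\alpha\beta=\alpha\beta+O(1/k)$ and $G_\alpha=O(1/k)$ uniformly. Since $|\alpha'd|\le Ca$ by \eqref{eq:d}, the third term is also $O(a/k)$.

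For the last term, \eqref{eq:d} and the identity $\rho\alpha'^2=k^2(1-\alpha^2)$ give
\[
\int\rho\beta\alpha'd=a\int\rho\beta^2(1-\alpha^2)+O(\varepsilon k).
\]
Here $\varepsilon k=ak^{s-1}\le ak^{-1/2}$, and the integral on the right tends to $\frac12\int\rho\beta^2=1/60$.

Finally, $\Sigma_j(\beta,\alpha)-\Omega_j(\beta,\alpha)=O(a/\sqrt n)$ by Lemma~\ref{lem:row}. Thus
\begin{equation}\label{eq:separated}
\Sigma_1(\beta,\alpha)-\Sigma_0(\beta,\alpha)=-a\{1/360+o(1)\}
\end{equation}
as $J\to\infty$, uniformly in $n\ge J^{4-2s}$.

\emph{Step 4 (testing).} Choose the index $j$ for which $\Sigma_j(\beta,\alpha)$ is closer to $A(\beta,\alpha)$. By \eqref{eq:bilinear}, \eqref{eq:varbounded} and \eqref{eq:separated}, a wrong choice implies $\ell^\circ(A)\ge c_0a$ when $J\ge J_0$. By \eqref{eq:KL} and \eqref{eq:test}, the choice is wrong with probability at least $1/8$ under one of the two distributions. Since $k\ge J-2$, this proves the proposition.
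\end{proof}

\subsection{The cost of the unknown regression function}
The second construction has a known margin. It uses \eqref{eq:row} to turn an estimator of $\Sigma$ into an estimator of many Legendre coefficients of $f$.

For $k\ge2$, the recurrences \eqref{eq:recurrence} show that $G_\iota p_k'=\rho\beta p_k'/6$ is a linear combination of $p_{k-2}$, $p_k$ and $p_{k+2}$. The coefficient of $p_{k+2}$ is $-\kappa_k$, where
\begin{equation}\label{eq:kappa}
\kappa_k=\frac{k(k+1)(k+2)}{12(2k+3)\sqrt{(2k+1)(2k+5)}}\ge\frac k{50}.
\end{equation}

\begin{proposition}[Many regression functions]\label{prop:cube}
Let $\bar s=\max(s,1)$, $J_0\le J\le M$, and $J^{2\bar s+1}\le n$. For every estimator there is $F\in\cF_s$, with $Y$ uniform on $(0,1)$, such that
$\Pr_F\{\ell^\circ(A)\ge c_0J^{3/2}/\sqrt n\}\ge1/8$.
\end{proposition}
\begin{proof}
Let $\cK$ be the set of multiples of $3$ in $[J/2,J-3]$. For $\xi\in\{-1,1\}^{\cK}$, take model \eqref{eq:model} with $Y=V$ and
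\[
f=\iota+g,\qquad g=\varepsilon\sum_{k\in\cK}\xi_kp_k .
\]
Then $\|g\|\le\varepsilon\sqrt J$, $\|g\|_\infty\le J\|g\|\le1/2$, and $|g|_{\bar s}\le1/2$. The model therefore lies in $\cF_{\bar s}\subset\cF_s$.

We have $G_ff'=G_\iota+G_\iota g'+G_gf'$. For $k\in\cK$, the polynomial $p_{k+2}$ is orthogonal to $\beta$ and $G_\iota$. Moreover, $\langle G_\iota g',p_{k+2}\rangle=-\varepsilon\kappa_k\xi_k$, because $k+2$ and $k+4$ are not in $\cK$. By \eqref{eq:G}, $\|G_gf'\|\le3\|g\|\,\|\sqrt\rho f'\|\le C\varepsilon\sqrt J$. Lemma~\ref{lem:row} for the class $\cF_{\bar s}$ and Bessel's inequality give
\[
\sum_{k\in\cK}\bigl\{\Sigma(\beta,p_{k+2})+\varepsilon\kappa_k\xi_k\bigr\}^2
\le C\varepsilon^2J+CJ^3/n^2\le C\varepsilon^2J .
\]
By \eqref{eq:bounded}, $\Sigma(\alpha,\alpha)\le C\|\alpha\|^2$ on $\cQ_J$. Hence \eqref{eq:bilinear} gives
\begin{equation}\label{eq:rowloss}
\sum_{k=1}^{J-1}(A-\Sigma)(\beta,p_k)^2\le C\ell^\circ(A)^2 .
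\end{equation}

Estimate $\xi_k$ by $1$ if $A(\beta,p_{k+2})<0$ and by $-1$ otherwise, and let $H$ be the number of errors. Each error forces $|A(\beta,p_{k+2})+\varepsilon\kappa_k\xi_k|\ge\varepsilon J/100$. The last two displays therefore imply
\begin{equation}\label{eq:hamming}
\varepsilon J\sqrt H\le C\ell^\circ(A)+C\varepsilon\sqrt J .
\end{equation}
We finish with Assouad's argument \citep[Chapter~2]{Tsybakov2009}. Two samples whose sign vectors differ in one coordinate have Kullback--Leibler divergence $n(2\varepsilon)^2/2=1/2$. By \eqref{eq:test}, each coordinate is estimated wrongly with probability at least $1/4$ on average over $\xi$. For some $\xi$, therefore, $\E(H)\ge|\cK|/4$. Since $H\le|\cK|$, it follows that $\Pr(H\ge|\cK|/8)\ge1/8$. For $J\ge J_0$ we have $|\cK|\ge J/7$, and on this event \eqref{eq:hamming} gives $\ell^\circ(A)\ge c_0\varepsilon J^{3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{subsec:proof}
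The upper bound follows from Theorems~\ref{thm:upper} and~\ref{thm:smooth} and from $\ell(0)=1$. The lower bound in expectation follows from \eqref{eq:lower}, which we now prove.

Put $b=4-2s$ if $s\le1/2$, and $b=2\max(s,1)+1$ otherwise. Let $J=\min(M,\lfloor n^{1/b}\rfloor)$. Then $J^\gamma/\sqrt n\ge\min(r_n,\eta_n)/4$. If $J\ge J_0$, apply Proposition~\ref{prop:phase} for $s\le1/2$ and Proposition~\ref{prop:cube} for $s>1/2$.

If $J<J_0$, a lower bound of order $n^{-1/2}$ suffices. Let $X$ be centered normal and independent of $Y$, with variance $1$ or $1+n^{-1/2}$. The two matrices $\Sigma$ differ by the factor $1+n^{-1/2}$, so no matrix has loss $\ell^\circ<n^{-1/2}/3$ under both distributions. The Kullback--Leibler divergence between the samples is at most $1/4$, and \eqref{eq:test} completes the proof.\qed

\subsection{The cost of exact unbiasedness}
The gain in Theorem~\ref{thm:smooth} is not available to an unbiased estimator, however smooth the distribution is.

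\begin{proposition}[Unbiased estimators]\label{prop:unbiased}
Let $s\ge0$ and $J_0\le M\le\sqrt n$, and let $A$ be unbiased for $\Sigma$ on $\cF_s$. If $Y$ is uniform on $(0,1)$ and $X=Y+\zeta$, then $\E\{\ell^\circ(A)^2\}\ge c_0M^3/n$.
\end{proposition}
\begin{proof}
For $M/2\le k\le M-3$, consider model \eqref{eq:model} with $Y=V$ and $f=\iota+tp_k$. It lies in $\cF_s$ for small $|t|$, and in $\cF_0$ for $|t|\le(2k+1)^{-1/2}$. On the latter interval, $D_f(p_{k+2})$ is a quadratic polynomial in $t$ that is bounded by $Ck^2/n$. Its derivative at zero is therefore $O(k^{5/2}/n)=O(\sqrt k)$. By \eqref{eq:G}, \eqref{eq:row} and \eqref{eq:kappa},
\[
\frac{d}{dt}\Sigma(\beta,p_{k+2})\Big|_{t=0}
=-\kappa_k+\langle G_{p_k},p_{k+2}\rangle+O(\sqrt k)\le-\frac k{100}.
\]
The $\chi^2$ divergence of the sample from that at $t=0$ is
$\{\int\exp(t^2p_k^2)\}^n-1=nt^2+o(t^2)$. Letting $t\to0$ in \eqref{eq:HCR} gives $\Var\{A(\beta,p_{k+2})\}\ge k^2/(10^4n)$. Sum over $k$ and use \eqref{eq:rowloss} with $J=M$, which holds here by \eqref{eq:bilinear} and \eqref{eq:bounded}.
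\end{proof}

\subsection{The two directions taken jointly}
In the last part of Theorem~\ref{thm:upper}, each direction is standardized separately. The following example shows that standardization by the full matrix is impossible.

\begin{proposition}[An obstruction at order two]\label{prop:two}
Let $\Lambda>1$ and $n\ge\max\{2,120(\Lambda^2-1)\}$, and put $v_n=\Var(\widehat\lambda_2^{[XY]}-\widehat\lambda_2^{[YX]})$. There are two distributions on $[0,1]^2$ with independent coordinates such that every estimator $\widehat v$ satisfies
\[
\Pr\{\widehat v/v_n\notin(1/\Lambda,\Lambda)\}\ge\tfrac14\exp\{-10(\Lambda^2-1)\}
\]
under one of them. Both distributions and their transposes lie in every $\cF_s$.
\end{proposition}
\begin{proof}
Let $U$ and $Y$ be independent uniform variables, and let $X=U+t\rho(U)$ with $0\le t\le1/2$. The conditional moments are constant, $\Var(X)=1/12+t^2/180$, and both L-scales equal $1/6$. In particular, the conditions of Definition~\ref{def:class} hold in both directions. Under independence, Theorem~3.4 of \citet{SeenoiPark2026} states that
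\[
\Var(\widehat\lambda_2^{[XY]})=\frac{(n+1)\Var(X)}{3n(n-1)},\qquad
\Cov(\widehat\lambda_2^{[XY]},\widehat\lambda_2^{[YX]})=\frac{\lambda_2(X)\lambda_2(Y)}{n-1},
\]
and symmetrically for the other direction. Hence
\[
v_n=\frac{1+(n+1)t^2/30}{18n(n-1)} .
\]
Take $t=0$ and $t^2=30(\Lambda^2-1)/n$. The two values of $v_n$ have ratio at least $\Lambda^2$, so the two intervals $(v_n/\Lambda,\Lambda v_n)$ are disjoint. The Kullback--Leibler divergence between the samples is $-n\int\log(1-t\beta)\le nt^2/3=10(\Lambda^2-1)$. The second bound in \eqref{eq:test} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}
The two exponents in Table~\ref{tab:rates} have different sources. The factor $M^{3/2}$ is the cost of estimating $M$ Legendre coefficients of a derivative, and it is present even when $F_Y$ is known. The factor $M^{2-s}$ comes from uncertainty about $F_Y$, which moves the oscillations of the regression function relative to those of the weights. It dominates when $s<1/2$. Theorem~\ref{thm:minimax} and Proposition~\ref{prop:two} apply to all estimators, so eigenvalue corrections, shrinkage and resampling cannot avoid them.

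The lower bounds extend to every larger class on which the loss is defined. The upper bounds use bounded conditional fourth moments and a conditional variance bounded away from zero. They therefore do not cover a correlated bivariate normal distribution, whose regression function is unbounded, or the univariate case $Y=X$. The smoothed estimator requires $s$ and $K$ to be known. We have not optimized any constants, so the results describe growth in $M$ and $n$ and do not rank the estimators at a particular small sample size.

\section{Conclusion}\label{sec:conclusion}
We determined the minimax relative error for the exact covariance matrix of the first $M$ sample L-comoments in one direction, over the classes $\cF_s$ and for all $2\le M\le n$. Without smoothness, uniform consistency is possible exactly when $M=o(n^{1/4})$. For $s\le1$, the unbiased and projection estimators are rate optimal throughout the range in which consistency is possible. For $s>1$, giving up unbiasedness removes the restriction on $M$. No such guarantee in relative error exists for the joint matrix of both directions.

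\appendix
\section*{Appendix}
\section{Preliminaries on polynomials and testing}\label{app:facts}

\paragraph{Legendre polynomials.} The following facts are classical \citep{Szego1975}. We have $|P_k|\le1$. Hence $\sum_{k<M}p_k^2\le M^2$, and $\|\alpha\|_\infty\le M\|\alpha\|$ on $\cQ_M$. The derivatives satisfy
\begin{equation}\label{eq:assoc}
\int\rho^cp_k^{(c)}p_l^{(c)}=\ind(k=l)\prod_{j=0}^{c-1}\{k(k+1)-j(j+1)\}.
\end{equation}
For $k<M$ the product is at most $M^{2c}$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{k<M}\Bigl(\int g\,p_k^{(c)}\Bigr)^2\le M^{2c}\int g^2\rho^{-c}.
\end{equation}
We also use the recurrences
\begin{equation}\label{eq:recurrence}
\rho P_k'=\frac{k(k+1)}{2(2k+1)}(P_{k-1}-P_{k+1}),\qquad
P_1P_k=\frac{(k+1)P_{k+1}+kP_{k-1}}{2k+1}.
\end{equation}
Bernstein's inequality states that $\sqrt\rho\,|\alpha'|\le M\|\alpha\|_\infty$ on $\cQ_M$. By a theorem of \citet{Fejer1909}, the second Ces\`aro means of a Legendre series have a nonnegative kernel. Thus
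\begin{equation}\label{eq:fejer}
g^\flat=\sum_{k<M}\frac{(M-k)(M+1-k)}{M(M+1)}\langle g,p_k\rangle p_k
\quad\text{satisfies}\quad\|g^\flat\|_\infty\le\|g\|_\infty .
\end{equation}

\paragraph{Chebyshev polynomials.} For $k\ge1$, the polynomial $\alpha(v)=\cos\{k\arccos(2v-1)\}$ satisfies
\begin{equation}\label{eq:cheb}
\begin{gathered}
|\alpha|\le1,\qquad \rho\alpha'^2=k^2(1-\alpha^2),\qquad \rho|\alpha''|\le2k^2,\\
\int|\alpha'|=2k,\qquad \sup_v\Bigl|\int_0^v\alpha\Bigr|\le C/k .
\end{gathered}
\end{equation}
These follow from the substitution $2v-1=\cos\theta$, the bound $|\alpha'|\le2k^2$, and the equation $\rho\alpha''+\rho'\alpha'/2+k^2\alpha=0$. By the Riemann--Lebesgue lemma, $\int g\alpha^2\to\frac12\int g$ as $k\to\infty$, for every bounded $g$.

\paragraph{Two inequalities.} For a polynomial $g$,
\begin{equation}\label{eq:beta}
(n+1)\Var\{g(V_{q:n})\}\le\E\{\rho(V_{q:n})g'(V_{q:n})^2\}.
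\end{equation}
Indeed, the orthonormal Jacobi polynomials of the beta distribution of $V_{q:n}$ diagonalize the form on the right, with eigenvalue $j(j+n)$ at degree $j$. Hardy's inequality \citep[Theorem~328]{HLP1952} states that the function $u\mapsto\int_u^1g(v)v^{-1}dv$ has $L^2$ norm at most $2\|g\|$.

\paragraph{Testing bounds.} Suppose that two distributions have Kullback--Leibler divergence at most $\kappa$. Under one of them, any test between the two errs with probability at least
\begin{equation}\label{eq:test}
\max\bigl\{\tfrac12(1-\sqrt{\kappa/2}),\ \tfrac14e^{-\kappa}\bigr\}
\end{equation}
\citep[Theorem~2.2]{Tsybakov2009}. We bound divergences by using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Finally, any statistic $S$ satisfies
\begin{equation}\label{eq:HCR}
\{\E_1(S)-\E_0(S)\}^2\le\chi^2\,{\Var}_0(S),
\end{equation}
where $\chi^2$ is the chi-squared divergence of distribution $1$ from distribution $0$ \citep{ChapmanRobbins1951}.

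\section{Proof of Lemma~\ref{lem:size}}\label{app:size}
The classes decrease with $s$ and $\gamma$ is constant for $s\ge1/2$. We may therefore assume that $s\le1/2$, so that $2\gamma=4-2s\ge3$.

\emph{Step 1 (all components).} For $\alpha=p_k$ with $k<M$, each brace in \eqref{eq:h} has second moment at most
$K\int\rho^{c-1}(p_k^{(c-1)})^2\le KM^{2c-2}$. By \eqref{eq:bessel} and $\E(\chi_I^2)=\rho^c$,
\begin{equation}\label{eq:B}
\sum_{k<M}\E\Bigl(\int g\,p_k^{(c)}\chi_I\Bigr)^2\le M^{2c}\|g\|^2,\qquad |I|=c,
\end{equation}
for every $g\in L^2[0,1]$. Thus
\begin{equation}\label{eq:tc}
t_c\le2\sum_{k<M}\E\{B_I(p_k)^2\}+2c^2KM^{2c-1}\le Cc^2M^{2c}.
\end{equation}

\emph{Step 2 (splitting the regression function).} Let $f^\flat$ be as in \eqref{eq:fejer}, and put $f^\sharp=f-f^\flat$. Both functions are bounded by $2\sqrt K$. The Ces\`aro multiplier at degree $k$ differs from one by at most $\min(1,2k/M)$, which is at most $2(k/M)^s$. With \eqref{eq:assoc} and Bernstein's inequality, this gives
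\begin{equation}\label{eq:split}
\|f^\sharp\|^2\le CM^{-2s},\qquad
\int\rho\{(f^\flat)'\}^2\le CM^{2-2s},\qquad
\rho\{(f^\flat)'\}^2\le CM^2 .
\end{equation}

\emph{Step 3 (the second component).} By \eqref{eq:tc}, it suffices to bound $\sum_k\E\{B_{\{1,2\}}(p_k)^2\}$. The part due to $f^\sharp$ is at most $CM^{4-2s}$, by \eqref{eq:B} and \eqref{eq:split}. The function $\chi_j$ vanishes at $0$ and $1$, has slope $-1$, and jumps by one at $V_j$. Integration by parts therefore gives, almost surely,
\begin{align*}
\int f^\flat\alpha''\chi_1\chi_2
={}&-\int(f^\flat)'\alpha'\chi_1\chi_2\\
&-\sum_{(i,j)=(1,2),(2,1)}\Bigl\{(f^\flat\alpha'\chi_j)(V_i)-\int f^\flat\alpha'\chi_j\Bigr\}.
\end{align*}
Take $\alpha=p_k$ and sum the second moments over $k<M$. By \eqref{eq:bessel} with $c=1$, the first term contributes at most $M^2\int\rho\{(f^\flat)'\}^2\le CM^{4-2s}$. Each brace contributes at most $KM^3$, as in Step~1. Hence $t_2\le CM^{2\gamma}$.

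\emph{Step 4 (the fourth moment).} A similar integration by parts gives
\[
h_1(\alpha)=\{X_1-f^\flat(V_1)\}\alpha(V_1)-\int f^\sharp\alpha
+\int f^\sharp\alpha'\chi_1-\int(f^\flat)'\alpha\chi_1 .
\]
Put $g=M^2(f^\sharp)^2+\rho\{(f^\flat)'\}^2$. By \eqref{eq:bessel},
\[
\tfrac14|\bphi_1|^2\le\{X_1-f^\flat(V_1)\}^2\sum_{k<M}p_k(V_1)^2+\|f^\sharp\|^2+\int\frac{g\chi_1^2}{\rho}.
\]
The first term has second moment at most $C\int(\sum_kp_k^2)^2\le CM^3$, and the second is bounded. The third is at most
\[
\int_0^{V_1}\frac{g(v)}{1-v}\,dv+\int_{V_1}^1\frac{g(v)}v\,dv .
\]
By Hardy's inequality and \eqref{eq:split}, its second moment is at most
$16\|g\|^2\le16\|g\|_\infty\int g\le CM^{4-2s}$. This proves \eqref{eq:size}.

\emph{Step 5 (the remainder).} Orthogonality gives $\E|\bR_N|^2=\sum_{c=2}^Mt_c/\{c!\,(N)_c\}$, which proves the first inequality in \eqref{eq:remainder}. In the middle expression of \eqref{eq:remainder}, the term $c=2$ is $t_2/(N-1)\le CM^{2\gamma}/N$. Since $(N)_c\ge(N/3)^c$ and $M^3\le3N$, the other terms sum to at most
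\[
CN\sum_{c\ge3}\frac{c^3}{c!}\Bigl(\frac{3M^2}N\Bigr)^c\le\frac{CM^6}{N^2}\le\frac{CM^3}N .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
By \eqref{eq:weights}, $\widetilde\Sigma(\alpha,\alpha)\ge n|w(\alpha)|^2/K\ge\|\alpha\|^2/K$, so $\widetilde\Sigma$ is positive definite. Let $\Pi_J$ be the orthogonal projection onto $\cQ_J$, and put $\nu=\sigma^2+f^2$. The choice of $J$ gives
\[
2J\le n,\qquad (2J)^2\le4n,\qquad J^{1-s}\le C\eta_n,\qquad J^3/n\le\eta_n^2 .
\]

\emph{Step 1 (perturbation).} Both $|f|_1$ and $|\widetilde f|_1$ are at most $K$. We use $\Var(S)-\Var(S')=\Cov(S-S',S+S')$ in \eqref{eq:concomitant}. Then \eqref{eq:poincare} gives
\[
|(\widetilde\Sigma-\Sigma)(\alpha,\alpha)|
\le n|w(\alpha)|^2\bigl(\|\widetilde\sigma^2-\sigma^2\|_\infty+4K|\widetilde f-f|_1\bigr).
\]
Since $\Sigma(\alpha,\alpha)\ge n|w(\alpha)|^2/K$, we obtain, for every $M\le n$,
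\begin{equation}\label{eq:perturb}
\ell(\widetilde\Sigma)\le C\bigl(\|\widetilde\sigma^2-\sigma^2\|_\infty+|\widetilde f-f|_1\bigr).
\end{equation}

\emph{Step 2 (approximation).} If $|g|_s\le K$, then
\begin{equation}\label{eq:tail}
\|g-\Pi_Jg\|\le KJ^{-s},\qquad |g-\Pi_Jg|_1\le KJ^{1-s},\qquad
\|g-\Pi_Jg\|_\infty\le CJ^{1-s}.
\end{equation}
The last bound uses $|p_k|\le\sqrt{2k+1}$, the Cauchy--Schwarz inequality, and $s>1$. The bounds hold for every $J\ge1$, so $\Pi_Nf\to f$ in $L^\infty$. By \eqref{eq:assoc},
\[
|(\Pi_Nf)^2|_1\le2\|\Pi_Nf\|_\infty\|\sqrt\rho\,(\Pi_Nf)'\|\le C .
\]
Fatou's lemma gives $|f^2|_1\le C$, and hence $|\nu|_1\le C$.

\emph{Step 3 (stochastic error).} Put
\[
\Delta=J\bigl(\|\widehat f-\Pi_Jf\|+\|\widehat\nu-\Pi_{2J}\nu\|\bigr).
\]
The estimated coefficients are unbiased. By \eqref{eq:bounded}, applied to $X$ and to $X^2$, each has variance at most $C/n$. Thus $\E(\Delta^2)\le CJ^3/n\le C\eta_n^2$.

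\emph{Step 4 (combination).} Modulo constants, $\widetilde f$ is the projection of $\widehat f$ onto the ball $\{|g|_1\le K\}$, which contains $f$. Therefore
\[
|\widetilde f-f|_1\le|\widehat f-f|_1\le\Delta+C\eta_n .
\]
Since $(\Pi_Jf)^2\in\cQ_{2J}$,
\begin{align*}
\widehat\nu-\widehat f^{\,2}-\sigma^2={}&(\widehat\nu-\Pi_{2J}\nu)+(\Pi_{2J}\sigma^2-\sigma^2)\\
&+\Pi_{2J}\{f^2-(\Pi_Jf)^2\}+\{(\Pi_Jf)^2-\widehat f^{\,2}\}.
\end{align*}
Use \eqref{eq:tail} and the bound $\|\alpha\|_\infty\le2J\|\alpha\|$ on $\cQ_{2J}$. The four terms have supremum norms at most $2\Delta$, $C\eta_n$, $C\eta_n$ and $C\Delta+\Delta^2$, respectively. Truncation does not increase the error and makes it at most $K$. Hence $\|\widetilde\sigma^2-\sigma^2\|_\infty\le C(\Delta+\eta_n)$. By \eqref{eq:perturb}, $\ell(\widetilde\Sigma)\le C(\Delta+\eta_n)$, and Step~3 completes the proof.\qed

\end{document}
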